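\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hpi}{\widehat{\pi}}

\begin{document}

\title[A short convergence proof for the forward-reverse EM algorithm]
{Forward-reverse EM algorithm for Markov chains:\\
a short proof of almost sure convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary, self-contained proof of the theorem of Bayer, Mai and
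Schoenmakers on almost sure convergence of the stable forward-reverse EM
(FREM) algorithm in curved exponential families. The key observation is that
an error $e$ in the E-step lowers the log-likelihood by at most a constant
times $|e|^2$, even if the model is merely continuous in the parameter. The
forward-reverse errors are square summable, so the log-likelihood increases up
to a summable loss. This replaces both the theory of perturbed iterations and
Sard's theorem. It also removes two hypotheses: differentiability of the
likelihood and compactness of the set of stationary values.
\end{abstract}

\maketitle

\section{Introduction}

The EM algorithm of \cite{DLR} maximizes the log-likelihood $l$ of incomplete
data by alternating a conditional expectation (E-step) with a maximization
(M-step). When the expectation has no closed form it can be simulated, as in
Monte Carlo EM \cite{WT} and stochastic approximation EM \cite{DLM}. For a
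Markov chain observed on a coarse time grid, Bayer, Mai and Schoenmakers
\cite{BMS} proposed to simulate it by joining forward and reverse trajectories
with a kernel, following \cite{MSS,BS}. Their main result,
\cite[Theorem~5.3]{BMS}, says that a stabilized version of this FREM algorithm
converges almost surely to the set $\Gamma$ of fixed points of exact EM.

The central issue is that a simulated E-step can decrease $l$. The established
remedy is the theory of perturbed iterations of Fort and Moulines \cite{FM};
see \cite{Neath} for a survey and \cite{LDA} for a later application. It
requires a compactness condition on $l(\Gamma)$, and it leaves open that the
likelihood values wander through an interval in $l(\Gamma)$. This is then
excluded by smoothness and Sard's theorem. The proof in \cite{BMS} accordingly
rests on \cite[Propositions~9 and~11]{FM}, on Sard's theorem, on a Lyapunov
property from \cite{DLM}, and on the error analysis behind
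\cite[Theorem~4.18]{BS}.

Our proof uses none of these. We show that a step from $\theta$ to $\theta'$
whose E-step has error $e$ satisfies, on compact sets,
\[
 l(\theta')-l(\theta)\ \ge\ c\,|\eta(\theta')-\eta(\theta)|^2-\frac{|e|^2}{4c},
\]
where $\eta$ is the natural parameter of the conditional law of the missing
data. A direct computation of bias and variance shows that the errors are
square summable. Stability and convergence both follow by adding up the
inequality.

The ingredients have a history. The Kullback--Leibler term from which we obtain
the quadratic gain appears already in \cite{DLR}, and Chr\'etien and Hero
\cite{CH} use it to control successive iterates of exact EM. For exponential
families, Kunstner, Kumar and Schmidt \cite{KKS} measure progress by the
divergence of the complete-data laws and allow inexact M-steps. Wang, Sharifi
and Fazlyab \cite[Theorem~3 and Remark~2]{WSF} obtain a quadratic gain by
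assuming a strongly convex complete-data log-partition function, and note that
simulation adds a term proportional to the error. Monotonicity up to a summable
loss is a standard device \cite{RS}. Our variance bound is the covariance count
for $U$-statistics \cite{H}, which was applied to forward-reverse estimators,
together with a Taylor bound for the bias, in \cite{MSS,BS}. What we add is
that the conditional law supplies a quadratic gain without any further
assumption, in exactly the directions in which the E-step can err, and that
this alone carries the convergence proof.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv}
contains the theorem and its complete proof. Section~\ref{sec:compl} is not
needed for that proof. It concerns two points at which the wording of
\cite{BMS} needs care, the sample sizes and the truncation sets.

\section{Recap of the forward-reverse EM algorithm}\label{sec:alg}

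Let $X$ be a Markov chain in $\R^d$ with one-step transition densities
$p_i^\theta(x,y)$, where $\theta\in\Theta\subset\R^s$. Its values at times
$0=n_0<\dots<n_J$ are observed and kept fixed. We collect the other values
$x_i$ in a vector $z\in\R^D$ and put
\[
 f_\theta(z)=\prod_{i=0}^{n_J-1}p_i^\theta(x_i,x_{i+1}),\qquad
 \mu_\theta(h)=\int h f_\theta\,dz .
\]
The likelihood of the observations is $L(\theta)=\mu_\theta(1)$. We write
$l=\log L$, and $\pi_\theta=f_\theta/L(\theta)$ for the conditional density of
the missing data.

\subsection{The forward-reverse estimator}

A \emph{gap} is given by consecutive observation times $a<b$ with $b-a\ge2$.
Let $G$ be the number of gaps, and in each gap fix a meeting time $t$ with
$a<t<b$. A \emph{forward trajectory} $(X_{a+1},\dots,X_t)$ is a run of the
chain from $X_a=x_a$. For the reverse direction one chooses a factorization
\[
 p_i^\theta(x,y)=\widetilde p_i^{\,\theta}(y,x)\,w_i^\theta(y,x),
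\]
measurable in all variables, in which $\widetilde p_i^{\,\theta}(y,\cdot)$ is a
probability density. A \emph{reverse trajectory} $(Y_{b-1},\dots,Y_t)$ starts
from $Y_b=x_b$, draws $Y_i$ from $\widetilde p_i^{\,\theta}(Y_{i+1},\cdot)$,
and carries the weight $\cY=\prod_{i=t}^{b-1}w_i^\theta(Y_{i+1},Y_i)$.
Multiplying its density by its weight gives, with $y_b=x_b$,
\begin{equation}\label{eq:rev}
 \E\bigl[\cY\,F(Y_t,\dots,Y_{b-1})\bigr]
 =\int F(y_t,\dots,y_{b-1})\prod_{i=t}^{b-1}p_i^\theta(y_i,y_{i+1})\,dy_i .
\end{equation}

In every gap draw $N$ forward and $N$ reverse trajectories, all independent. An
\emph{index} $I$ selects in every gap a \emph{pair}, made of one forward and
one reverse trajectory. Filling each gap with
$(X_{a+1},\dots,X_t,Y_{t+1},\dots,Y_{b-1})$ produces a point $z_I\in\R^D$. For
a kernel $K_\epsilon(v)=\epsilon^{-d}K(v/\epsilon)$ with $0<\epsilon\le1$ set
\[
 \hmu(h)=\frac1{N^{2G}}\sum_I W_I\,h(z_I),\qquad
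 W_I=P_\theta\prod_{\text{gaps}}K_\epsilon(Y_t-X_t)\,\cY ,
\]
where $P_\theta$ is the product of those factors of $f_\theta$ that involve
observed values only. The estimator of $\pi_\theta$ is $\hpi=\hmu/\hmu(1)$. If
$\hmu(1)=0$, we let $\hpi$ be the point mass at $0$.

When $h$ depends on a single gap, $P_\theta$ and the other gaps cancel, and
$\hpi(h)$ is the ratio of double sums from \cite[Section~3]{BMS}. The
complete-data log-likelihood is a sum of such functions, so the E-step below is
that of \cite{BMS}.

\subsection{The stable FREM algorithm}

Let $\cK_0\subset\cK_1\subset\cdots$ be compact sets that exhaust $\Theta$, in
the sense that
\begin{equation}\label{eq:exhaust}
 \text{every compact subset of $\Theta$ is contained in some $\cK_j$.}
\end{equation}
Fix $\theta_0\in\cK_0$, sample sizes $N_m$ and bandwidths $\epsilon_m$. The
counter $r_m$ of resets starts from $r_0=0$.
\begin{description}
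\item[FR E-step] Form $\hmu_m$ and $\hpi_m$ from fresh trajectories under
$\theta_m$, with $N=N_m$ and $\epsilon=\epsilon_m$.
\item[Stable M-step] Let $\theta_m'$ maximize
$\theta\mapsto\hpi_m(\log f_\theta)$, and put
\[
 (\theta_{m+1},r_{m+1})=
 \begin{cases}
  (\theta_m',\,r_m)&\text{if }\theta_m'\in\cK_{r_m},\\
  (\theta_0,\,r_m+1)&\text{otherwise.}
 \end{cases}
\]
\end{description}
This is the stabilization of \cite{CGG,FM}, whose theory is invoked in
\cite{BMS}. The rule displayed in \cite[Section~4]{BMS} has the test set
$\cK_m$ in place of $\cK_{r_m}$. We treat both rules.

\section{Almost sure convergence of the FREM algorithm}\label{sec:conv}

\subsection{Model setting}

The complete data are assumed to form a curved exponential family:
\[
 \log f_\theta(z)=Q(\theta,S(z)),\qquad
 Q(\theta,\sigma)=\phi(\theta)+\langle\sigma,\psi(\theta)\rangle,
\]
with continuous $\phi:\Theta\to\R$, $\psi:\Theta\to\R^q$ and $S:\R^D\to\R^q$.

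\begin{assumption}\label{ass:model}\leavevmode
\begin{enumerate}
\item For each $\sigma\in\R^q$ the function $Q(\cdot,\sigma)$ attains its
maximum at a point $\bar\theta(\sigma)\in\Theta$ that depends continuously on
$\sigma$.
\item $l$ is continuous, and $\{l\ge\lambda\}$ is compact for every
$\lambda\in\R$.
\item $g(\theta)=\int S\pi_\theta\,dz$ exists and is continuous in $\theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:fr}
The following hold, uniformly for $\theta$ in compact sets.
\begin{enumerate}
\item $|\partial_x^\alpha p_i^\theta(x,y)|\le C_1\exp(-C_2|x-y|^2)$ for
$|\alpha|\le2$, with $C_1,C_2>0$.
\item $S$ and the $w_i^\theta$ are polynomially bounded.
\item $K$ is bounded, $\int K=1$, $\int vK(v)\,dv=0$ and
$\int|v|^2|K(v)|\,dv<\infty$.
\end{enumerate}
\end{assumption}

The exact EM map is $T=\bar\theta\circ g$, and
$\Gamma=\{\theta:T(\theta)=\theta\}$. The FREM proposal is
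\[
 \theta_m'=\bar\theta\bigl(g(\theta_m)+e_m\bigr),\qquad
 e_m=\hpi_m(S)-g(\theta_m).
\]
We choose sample sizes and bandwidths so that
\begin{equation}\label{eq:schedule}
 \sum_m(\delta_m+\epsilon_m^4)<\infty,\qquad\text{where}\quad
 \delta_m=\frac1{N_m}+\frac1{N_m^2\epsilon_m^d}.
\end{equation}
This is possible in every dimension. For $d\le4$ and the bandwidths
$\epsilon_m=N_m^{-\alpha}$, $1/4\le\alpha\le1/d$, of \cite{BMS}, it says that
$\sum 1/N_m<\infty$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:model} and \ref{ass:fr}, the stable FREM sequence
with schedule \eqref{eq:schedule} almost surely has the following properties.
\begin{enumerate}
\item $\lim_m r_m<\infty$, and $(\theta_m)$ stays in a compact subset of
$\Theta$.
\item $l(\theta_m)$ converges to a point of $l(\Gamma)$.
\item $\operatorname{dist}(\theta_m,\Gamma)\to0$.
\end{enumerate}
With the test set $\cK_m$ in place of $\cK_{r_m}$, the same holds provided
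$\delta_m+\epsilon_m^4\le\gamma_m$, for certain $\gamma_m>0$ that depend on the
model, the estimator and $\cK_m$.
\end{theorem}

\begin{remark}\label{rem:compare}
In \cite[Theorem~5.3]{BMS} it is also assumed that $S$ is twice differentiable,
that $l(\Gamma)$ is compact and, for (3), that $l$ is $s$ times differentiable.
Conclusion (2) there is only $\operatorname{dist}(l(\theta_m),l(\Gamma))\to0$.
On the other hand, we have written out three things that are implicit in
\cite{BMS}.

First, the local uniformity in $\theta$ and the conditions on $K$ and
$w_i^\theta$ belong to the mean square bound imported there from \cite{BS},
whose Conditions 4.4 and 4.5 ask for a light-tailed second order kernel and
bounded weights. The standard choice $w_i^\theta(y)=\int p_i^\theta(x,y)\,dx$
is automatically bounded, by Assumption~\ref{ass:fr}(1).

Second, the schedule is chosen in \cite{BMS} during the proof, where the
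Borel--Cantelli step needs the mean square errors to be summable. This is
\eqref{eq:schedule}. The choice $N_m>m$ mentioned at that step does not ensure
summability; we cover it in Section~\ref{sec:slow}.

Third, the sets $\cK_j$ are only required in \cite{BMS} to increase strictly to
$\Theta$. Section~\ref{sec:example} shows that the theorem is false without
\eqref{eq:exhaust}, and that for the test set $\cK_m$ it is false unless the
schedule is adapted to these sets.
\end{remark}

\subsection{Two estimates}

Let $V\subset\R^q$ be the linear span of the differences $S(z)-S(z')$, and let
$\eta(\theta)$ be the orthogonal projection of $\psi(\theta)$ onto $V$. Then
$\pi_\theta$ is proportional to $\exp\langle S,\eta(\theta)\rangle$. So
$g(\theta)$ and $T(\theta)$ are determined by $\eta(\theta)$, and
\begin{equation}\label{eq:fixed}
 \eta(T(\theta))=\eta(\theta)\quad\Longrightarrow\quad T(\theta)\in\Gamma .
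\end{equation}
Moreover $e_m\in V$, because $\hpi_m$ and $\pi_{\theta_m}$ both have total mass
one.

\begin{lemma}\label{lem:ascent}
For every compact $\cC\subset\Theta$ there is $c>0$ with the following
property. If $e\in V$, and both $\theta$ and
$\theta'=\bar\theta(g(\theta)+e)$ lie in $\cC$, then
\begin{equation}\label{eq:ascent}
 l(\theta')-l(\theta)\ \ge\ c\,|\eta(\theta')-\eta(\theta)|^2-\frac{|e|^2}{4c}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=\eta(\theta')-\eta(\theta)$ and $\rho=\log(\pi_{\theta'}/\pi_\theta)$,
so that $\rho=\langle S,u\rangle+\text{const}$. Integrating
$\rho=Q(\theta',S)-Q(\theta,S)-l(\theta')+l(\theta)$ against $\pi_\theta$ gives
\[
 l(\theta')-l(\theta)=Q(\theta',g(\theta))-Q(\theta,g(\theta))+H,\qquad
 H=-\int\rho\,\pi_\theta\,dz .
\]
Since $\theta'$ maximizes $Q(\cdot,g(\theta)+e)$ and $e\in V$,
\[
 Q(\theta',g(\theta))-Q(\theta,g(\theta))
 \ge-\langle e,\psi(\theta')-\psi(\theta)\rangle=-\langle e,u\rangle
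 \ge-c|u|^2-\frac{|e|^2}{4c}
\]
for every $c>0$. It remains to find $c$ with $H\ge2c|u|^2$.

Take a closed ball $B\subset\R^D$ so large that the differences of values of
$S$ on $B$ span $V$. The function $(\theta,z)\mapsto\pi_\theta(z)$ is positive
and continuous, hence at least some $\kappa>0$ on $\cC\times B$. We have
$\int e^\rho\pi_\theta=1$, and $e^\rho-1-\rho\ge\frac12\rho^2\min(1,e^\rho)$ by
Taylor's formula. Therefore
\[
 H=\int(e^\rho-1-\rho)\,\pi_\theta\,dz
 \ \ge\ \frac12\int\rho^2\min(\pi_\theta,\pi_{\theta'})\,dz
 \ \ge\ \frac\kappa2\int_B\langle S-\bar S,u\rangle^2\,dz,
\]
where $\bar S$ is the average of $S$ over $B$. The last expression is a fixed
quadratic form in $u$. It vanishes only if $\langle S,u\rangle$ is constant on
$B$, that is, only if $u\perp V$. So it is positive definite on $V$.
\end{proof}

\begin{lemma}\label{lem:fr}
Let $\cC\subset\Theta$ be compact and let $h$ be measurable and polynomially
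bounded. There is a constant $C$ such that, for $\theta\in\cC$ and
$\delta=N^{-1}+N^{-2}\epsilon^{-d}\le1$,
\[
 |\E\hmu(h)-\mu_\theta(h)|\le C\epsilon^2,\qquad
 \operatorname{Var}\hmu(h)\le C\delta .
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:fr}(1), a product of transition densities along a path
with one end fixed at an observation is at most $Ce^{-|v|^2/C}$, where $v$ is
the vector of free points of the path. We call this the Gaussian bound. It
survives multiplication by a polynomial.

\emph{Bias.} By \eqref{eq:rev}, $\E\hmu(h)$ arises from $\int hf_\theta\,dz$ on
replacing, in each gap, the factor $p_t^\theta(x_t,x_{t+1})$ by
$\int K(v)\,p_t^\theta(x_t+\epsilon v,x_{t+1})\,dv$. By Taylor's formula each
of these bounded factors changes by $O(\epsilon^2)$, uniformly in $z$. The
remaining factors connect every coordinate of $z$ to an observation, so their
product with $h$ obeys the Gaussian bound. This gives the first estimate.

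\emph{Variance.} Put $Z_I=W_Ih(z_I)$. Run through the pairs of a list of
indices $I_1,\dots,I_k$ in order, and let $j$ be the number of pairs both of
whose trajectories have occurred before. Then
\begin{equation}\label{eq:product}
 \E|Z_{I_1}\cdots Z_{I_k}|\le C_k\,\epsilon^{-dj}.
\end{equation}
Indeed, for each reverse trajectory that occurs use one factor $\cY$ in
\eqref{eq:rev}, and bound its other factors $\cY$, as well as $h$,
polynomially. What remains is an integral of the factors $|K_\epsilon|$ against
one Gaussian bound for each distinct trajectory. Remove these factors from last
to first. A factor involving a trajectory that has not occurred earlier
integrates, over that trajectory, to at most $C\|K\|_1$. Each of the other $j$
factors is at most $\epsilon^{-d}\|K\|_\infty$.

Now $\operatorname{Var}\hmu(h)$ is the average of
$\operatorname{Cov}(Z_I,Z_{I'})$ over all $I,I'$. The covariance is zero if
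$I$ and $I'$ share no trajectory. By \eqref{eq:product} it is
$O(\epsilon^{-dj})$ if they select the same pair in exactly $j$ gaps. In each
gap, a proportion at most $2/N$ of the choices share exactly one trajectory,
and a proportion $N^{-2}$ share both. Hence
\[
 \operatorname{Var}\hmu(h)
 \le C\bigl[(1+2N^{-1}+N^{-2}\epsilon^{-d})^G-1\bigr]\le C'\delta .\qedhere
\]
\end{proof}

\subsection{Proof of the convergence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_m=|\hmu_m(1)-\mu_{\theta_m}(1)|+|\hmu_m(S)-\mu_{\theta_m}(S)|$, and
let $\cC$ be compact. Conditioning on $\theta_m$ in Lemma~\ref{lem:fr} gives
$\E[\Delta_m^2\one_{\theta_m\in\cC}]\le C(\delta_m+\epsilon_m^4)$ once
$\delta_m\le1$. So $\sum_m\Delta_m^2\one_{\theta_m\in\cC}<\infty$ almost
surely. On $\cC$ the function $g$ is bounded and $L$ is bounded away from zero.
Hence $|e_m|\le C\Delta_m$ whenever $\theta_m\in\cC$ and
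$\Delta_m\le\frac12\min_{\cC}L$, and almost surely
\begin{equation}\label{eq:l2}
 \sum_m|e_m|^2\,\one_{\theta_m\in\cC}<\infty .
\end{equation}
Fix an outcome for which this holds for all the sets $\cK_j$, and so for all
compact sets.

(1) Let $A=\{l\ge l(\theta_0)-1\}$, and let $c$ be the constant of
Lemma~\ref{lem:ascent} for the compact set
$A\cup\{\bar\theta(g(\theta)+e):\theta\in A,\ |e|\le1\}$. Suppose that there
are infinitely many resets. Then we can find $n$ with
\[
 \theta_n=\theta_0,\qquad A\subset\cK_{r_n},\qquad
 \sum_{m\ge n}|e_m|^2\,\one_{\theta_m\in A}\le\min(1,4c).
\]
If $\theta_n,\dots,\theta_m$ lie in $A$ with no reset between them, then adding
up \eqref{eq:ascent} gives
\[
 l(\theta_m')\ \ge\ l(\theta_0)-\frac1{4c}\sum_{j=n}^m|e_j|^2
 \ \ge\ l(\theta_0)-1 .
\]
Thus $\theta_m'$ lies in $A$ and is accepted. By induction there is no reset
after time $n$, a contradiction. So $r=\lim r_m$ is finite, and every
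$\theta_m$ lies in $\cK_r$.

(2) and (3). By (1) and \eqref{eq:l2}, $\sum|e_m|^2<\infty$. Let $c$ now belong
to a compact set containing the whole sequence. By \eqref{eq:ascent}, the
bounded sequence
\[
 l(\theta_m)+\frac1{4c}\sum_{j<m}|e_j|^2
\]
is nondecreasing after the last reset. Hence $l(\theta_m)$ converges. Since
$e_m\to0$, \eqref{eq:ascent} now gives
$\eta(\theta_{m+1})-\eta(\theta_m)\to0$.

Let $\theta^*$ be any limit point of $(\theta_m)$. Along a subsequence,
$(\theta_m,\theta_{m+1})\to(\theta,\theta^*)$ for some $\theta$. By continuity
$\theta^*=T(\theta)$ and $\eta(\theta^*)=\eta(\theta)$, so
$\theta^*\in\Gamma$ by \eqref{eq:fixed}. As the sequence stays in a compact
set, this proves (3), and $\lim l(\theta_m)=l(\theta^*)$ proves (2).

\emph{The test set $\cK_m$.} Since $r_m\le m$, the proof that there are
finitely many resets is unchanged, and only compactness needs an argument. Let
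$c_m$ be the constant of Lemma~\ref{lem:ascent} for $\cK_m$. We always have
$\theta_m\in\cK_m$. By Chebyshev's inequality and the bounds on $\Delta_m$ and
$e_m$ above, a small enough $\gamma_m$ therefore ensures
$\mathbb P(|e_m|^2>2^{-m}c_m)\le2^{-m}$. Then $\sum|e_j|^2/c_j<\infty$ almost
surely, by Borel--Cantelli. Adding up \eqref{eq:ascent} from the most recent
reset, or from time $0$, gives
$l(\theta_m)\ge l(\theta_0)-\sum_j|e_j|^2/(4c_j)$ for all $m$. So the sequence
stays in a compact level set of $l$.
\end{proof}

\begin{remark}
Of the estimator, the proof for the test set $\cK_{r_m}$ uses only
\eqref{eq:l2} and $e_m\in V$. It therefore applies equally to higher order
kernels, and to Monte Carlo EM, whenever the mean square errors are summable
uniformly on compact sets.
\end{remark}

\section{Sample sizes and truncation sets}\label{sec:compl}

\subsection{Slowly growing sample sizes}\label{sec:slow}

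The choice $N_m>m$ is not covered by the second moment argument of \cite{BMS},
but the conclusions drawn there are true for it. With
$\epsilon_m=N_m^{-\alpha}$ and $0<\alpha\le1/d$ we have $\delta_m\le2/N_m$, so
the next proposition applies. Its deterministic half is a level set argument of
the kind used in \cite{Ben,FM}.

\begin{proposition}\label{prop:slow}
In Theorem~\ref{thm:main}, with the test set $\cK_{r_m}$, replace
\eqref{eq:schedule} by $\sum\delta_m^2<\infty$ and $\epsilon_m\to0$, and let
$l(\Gamma)$ be compact. Then almost surely \textup{(1)} holds and
$\operatorname{dist}(l(\theta_m),l(\Gamma))\to0$. If $l(\Gamma)$ has empty
interior, then \textup{(2)} and \textup{(3)} hold as well.
\end{proposition}

Empty interior is the property that \cite{BMS} draws from differentiability,
by way of Sard's theorem.

\begin{proof}
The fourth central moment of $\hmu(h)$ is the average of
$\E\prod_{i=1}^4(Z_{I_i}-\E Z_{I_i})$ over all lists of four indices. Applying
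\eqref{eq:product} to sublists bounds each term by $C\epsilon^{-dj}$. A term
vanishes if one index shares no trajectory with the others. A single pair that
reuses earlier trajectories links at most three indices, so a nonzero term
contains at least two such pairs. A pair reusing one trajectory can be chosen
in $O(N)$ ways. A pair reusing two can be chosen in $O(1)$ ways and costs
$\epsilon^{-d}$. After division by $N^2$, either contributes $O(\delta)$. So
the fourth central moment is $O(\delta^2)$. Markov's inequality,
Borel--Cantelli and the bias bound now show that almost surely
$\Delta_m\one_{\theta_m\in\cC}\to0$, and hence
$e_m\one_{\theta_m\in\cC}\to0$, for all compact $\cC$.

Let $\lambda\notin l(\Gamma)$. By \eqref{eq:ascent} with $e=0$ and
\eqref{eq:fixed}, $l(T(\theta))\ge l(\theta)$, with equality only if
$T(\theta)\in\Gamma$. So $l\circ T>\lambda$ on the compact set
$\{l\ge\lambda\}$. By uniform continuity, for all large $m$,
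\begin{equation}\label{eq:trap}
 l(\theta_m)\ge\lambda\quad\Longrightarrow\quad l(\theta_m')\ge\lambda .
\end{equation}
Take $\lambda$ below $l(\theta_0)$ and below $l(\Gamma)$. If there were
infinitely many resets, then eventually $\{l\ge\lambda\}\subset\cK_{r_m}$, and
by \eqref{eq:trap} a late reset would be the last one. This proves (1).

By \eqref{eq:trap} again, the open interval between $\liminf l(\theta_m)$ and
$\limsup l(\theta_m)$ is contained in $l(\Gamma)$. If it is nonempty, then
$l(\Gamma)$ has interior points and
$\operatorname{dist}(l(\theta_m),l(\Gamma))\to0$. If it is empty, then
$l(\theta_m)$ converges. Since $e_m\to0$, (2) and (3) then follow as in
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Two warnings from a Gaussian example}\label{sec:example}

Let $\Theta=\R$, $X_1=X_0+\theta+\xi_1$ and $X_2=X_1-\theta/2+\xi_2$, with
independent standard normal $\xi_1,\xi_2$, and observe $X_0=X_2=0$. Then
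\[
 \log f_\theta(z)=-z^2+\tfrac32\theta z-\tfrac58\theta^2-\log2\pi,\qquad
 l(\theta)=\text{const}-\theta^2/16 .
\]
With $S(z)=(z,z^2)$ we get $\bar\theta(\sigma)=\frac65\sigma_1$,
$T(\theta)=\frac9{10}\theta$ and $\Gamma=\{0\}$. Take $w_1^\theta\equiv1$, the
Gaussian kernel, $N_m=(m+1)^2$ and $\epsilon_m=N_m^{-1/2}$. Both assumptions
and \eqref{eq:schedule} hold, $l$ is smooth, and $l(\Gamma)$ is compact. The
proposal $\theta_m'$ is $\frac65$ times a convex combination of the forward
samples $\theta_m+\xi_{m,i}$, $i\le N_m$.

\emph{The test set $\cK_m$ needs an adapted schedule.} Use this rule with
$\cK_m=[-2^{m+8},2^{m+8}]$ and $\theta_0=120$. With positive probability,
$|\xi_{m,i}|\le m+1$ for all $m$ and $i$. On this event
$|\theta_m'-\frac65\theta_m|\le\frac65(m+1)$, which is at most $\theta_m/10$
as long as $\theta_m\ge120\,(1.1)^m$. By induction no reset occurs and
$120\,(1.1)^m\le\theta_m\le120\,(1.3)^m$. Thus $\theta_m\to\infty$.

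\emph{Condition \eqref{eq:exhaust} is needed.} Use the test set $\cK_{r_m}$
with $\theta_0=1$ and
\[
 \cK_j=\{0\}\cup\{\theta:\ 1/(j+1)\le|\theta|\le j+1\}.
\]
These compact sets increase strictly to $\R$. On the event of finitely many
resets the sequence stays in one $\cK_j$, and the proof of (3) gives
$\theta_m\to0$ almost surely. Since $0$ is isolated in $\cK_j$, some proposal
must equal $0$. But given $\theta_m$, the numerator of $\theta_m'$ is a nonzero
real analytic function of a nondegenerate Gaussian vector, so this has
probability zero. Hence there are almost surely infinitely many resets.

\end{document}
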